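# BOUNDING THE GAIN FROM DENSE QUASI-NEWTON SCALING FOR BOX-CONSTRAINED QUADRATICS WITH RANDOM FREE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected quasi-Newton method of Kim, Sra, and Dhillon [*SIAM J. Sci. Comput.*, 32(6), 2010, pp. 3548–3563] may start from any positive definite scaling matrix. It corrects this matrix by low-rank updates and deletes the rows and columns of the fixed variables. We ask how much the best starting matrix can gain on a quadratic in $n$ variables, each of which is free independently with a fixed probability $q$. For every positive definite Hessian and starting matrix, we construct one diagonal matrix with the following property. With probability at least $1-e^{-r}$, no rank-$r$ correction of the starting matrix gives a condition number better, by more than a factor $O(\log(en/r))$, than the best rank-$O(r)$ correction of the diagonal one. The constants depend only on $q$, and an example shows that the logarithm is necessary. We also bound iteration counts for large Gaussian least-squares problems, started at random near the solution on the optimal face. There, in the high-accuracy limit, no starting matrix computed from the data matrix beats the identity with exact line search by more than a factor $2/(1-q)$.

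**Key words.** Box-constrained optimization, projected quasi-Newton methods, diagonal scaling, nonnegative least squares, lower bounds

## 1. Introduction.

We consider the box-constrained convex quadratic problem

$$\min_{x\in\mathbb R^n}\quad f(x)=\tfrac12x^THx+g^Tx,\qquad\text{s.t.}\quad l\le x\le u, \tag{1.1}$$

where bounds may be infinite. Nonnegative least squares (NNLS) is the main example.

The projected-Newton method [3] scales the gradient by the inverse of the principal submatrix $H_F$, where $F$ is the set of free variables. The projected quasi-Newton method (PQN) of Kim, Sra, and Dhillon [5] is cheaper. It keeps an approximate inverse Hessian and uses the principal submatrix of that approximation. Any positive definite matrix $S$ may start the approximation; we call it the *seed*. Algorithm 1 of [5] uses $S=I$, so a better seed is an obvious way to improve the method. Without constraints, $S=H^{-1}$ solves the problem in one step. How much of this benefit survives the deletion of rows and columns?

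Restricting a precomputed matrix to the free variables is also the basis of the methods of Mestdagh, Goussard, and Orban [8] and of Kružík and Horák [6]. The latter prove that $S=H^{-1}$ gives a condition number of at most $(\kappa(H)+1)^2/(4\kappa(H))$ on every face, and that this bound is attained. The closest result we know for general $S$ comes from frame theory. In our notation, a theorem of Tselishchev [13] says that if $\lambda_{\max}(S_FH_F)\le1$ for *every* $F$, then $S\preceq CD$ and $H\preceq CD^{-1}$ for some diagonal $D$ and an absolute constant $C$. These results concern the worst face. Neither allows for quasi-Newton updates, which adapt to the face and can remove outlying eigenvalues.

We treat all seeds, allow adaptation, and take the free set at random, with density $q$. Our results are as follows.

- For every $H\succ0$, any seed with any face-dependent correction of rank $r$ is matched in condition number, up to a factor $O(\log(en/r))$, by a fixed diagonal seed with a correction of rank $O(r)$. The comparison holds face by face, outside an event of probability $e^{-r}$ (Theorem 3.4).
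- This factor has the right order for every $r$, once $n/r$ is large (Theorem 4.1).
- For large Gaussian least-squares problems with a random local start on the optimal face, we bound from below the error after any fixed number of iterations. The bound holds for every seed computed from the data matrix, every memory length, and every monotone line search (Theorem 4.2).

Section 2 sets up the model, and §3 proves the comparison theorem. Section 4 contains the sharp example and the least-squares bound. Limitations are discussed in §5.

## 2. Algorithms and Model.

**2.1. Overview of the local iteration.** PQN takes steps

$$x^{k+1}=\mathcal P_{[l,u]}\big(x^k-\alpha^k\hat S^k\nabla f(x^k)\big),$$

where $\hat S^k$ is the current scaling matrix with the rows and columns of the fixed variables set to zero. Only variables at a bound are fixed. These include all *binding* variables, for which the negative gradient points out of the box.

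Let $x^*$ be a *nondegenerate* minimizer with free set $F$. By this we mean that the variables in $F$ are strictly between their bounds, all others are binding, and $H_F\succ0$. The feasible sublevel sets of $f$ then shrink to $x^*$. Suppose that $x^0$ lies on the optimal face, that it is close enough to $x^*$, and that no step increases $f$. By induction, the fixed set is always the complement of $F$ and the projection is inactive. We call such a run *local*. It has the form

$$x_F^{k+1}=x_F^k-\alpha^kT^kH_F(x^k_F-x^*_F).$$

For a given $T\succ0$ and the best step-size, the worst-case one-step ratio of objective errors is $((\kappa-1)/(\kappa+1))^2$. Here $\kappa=\kappa(TH_F)$ is the ratio of the extreme eigenvalues of $TH_F$ [9, §3.3].

**2.2. Gradient scaling.** After $k$ BFGS updates, $T^k$ differs from $S_F$ by a matrix of rank at most $2k$. For L-BFGS with memory $M$ and seed $S$, it differs from a positive multiple of $S_F$ by a matrix of rank at most $2M$. The following definition credits the method with the best correction of a given rank.

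DEFINITION 2.1 (Corrected condition number). *For $H,S\succ0$ and $F\ne\emptyset$, let*

$$\kappa_r(S;F)=\inf\big\{\kappa(TH_F)\ :\ T=\theta S_F+E\succ0,\ \ \theta>0,\ \ E=E^T,\ \ \operatorname{rank}E\le r\big\}.$$

*Set $\kappa_r(S;\emptyset)=1$.*

Write $\lambda_j^\downarrow$ and $\lambda_j^\uparrow$ for the $j$th largest and $j$th smallest eigenvalue.

LEMMA 2.2 (Trimming). *If $|F|>r$, then*

$$\kappa_r(S;F)\ge\lambda^\downarrow_{r+1}(S_FH_F)\big/\lambda^\uparrow_{r+1}(S_FH_F).$$

*If all but at most $r$ eigenvalues of $S_FH_F$ lie in $[a,b]$, where $0<a\le b$, then $\kappa_r(S;F)\le b/a$.*

*Proof.* The quadratic forms of $H_F^{1/2}TH_F^{1/2}$ and $\theta H_F^{1/2}S_FH_F^{1/2}$ agree on a subspace of codimension at most $r$. The minimax principle gives the first claim. For the second, take $\theta=1$ and choose $E$ to move the exceptional eigenvalues to $a$. □

**2.3. Random free sets.** Fix $q\in(0,1)$. A set $F\subseteq[n]$ is *$q$-random* if the indicators $\xi_i=\mathbf 1[i\in F]$ are independent with mean $q$.

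The case $q=1/2$ has a deterministic reading. Fix $H\succ0$, and let $g$ avoid finitely many hyperplanes. The minimizer of $f$ on the coordinate subspace $\mathbb R^F$ then has nonzero entries on $F$ and nonzero partial derivatives off $F$. It is therefore optimal for exactly one orthant. Thus, as the box runs through the $2^n$ orthants, each optimal free set occurs exactly once.

Throughout, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. We write $\|\cdot\|_{\rm HS}$ for the Frobenius norm.

We use Talagrand's inequality [7, §4.2] in the following form. If $\psi$ is a convex 1-Lipschitz function of independent variables in $[-1,1]$, then

$$\Pr(|\psi-\mathbb E\psi|\ge t)\le Ce^{-ct^2},\qquad\text{and hence}\quad(\mathbb E\psi)^2\ge\mathbb E\psi^2-C. \tag{2.1}$$

## 3. Comparison with Diagonal Scaling.

In this section $H,S\succ0$ are arbitrary and $F$ is $q$-random. The diagonal of $S$ may be dominated by a few directions that a low-rank correction would remove. We therefore begin by damping such directions, and take the diagonal of what remains. We then compare the two ends of the spectrum separately.

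Put $s_i=S^{1/2}e_i$, $v_i=H^{1/2}e_i$, and $\Lambda_0=\lambda_{\min}(S)\lambda_{\min}(H)$. The normalization below is in the spirit of Forster's isotropic scaling [4].

LEMMA 3.1 (Balancing). *Let $1\le R<n$ be an integer. There are matrices $0\prec P\preceq I$ and $Y\succeq0$, and a number $\Lambda\ge\Lambda_0$, such that $d_i=s_i^TPs_i$ and $w_i=v_i^TYv_i$ satisfy*

$$\sum_iw_iP^{1/2}s_is_i^TP^{1/2}\preceq I,\qquad\sum_id_iY^{1/2}v_iv_i^TY^{1/2}\preceq I,\qquad\operatorname{tr}Y\le R/\Lambda, \tag{3.1}$$

*and $\sum_id_iw_i=R$ if $\Lambda>\Lambda_0$. Moreover, the matrix $S'=S^{1/2}PS^{1/2}$ and its diagonal $D=\operatorname{diag}(d_i)$ have these properties:*

(a) *for every $F$, at most $2R$ eigenvalues of $D_FH_F$ exceed $2\Lambda$;*

(b) *$S\preceq2S'+E_0$ for some $E_0\succeq0$ of rank at most $2R$.*

*Proof.* Given $w\in\prod_i[0,H_{ii}/\Lambda_0]$, define in turn

$$U=\sum_iw_is_is_i^T,\qquad P=(I+U)^{-1},\qquad d_i=s_i^TPs_i,\qquad V=\sum_id_iv_iv_i^T\succ0.$$

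Let $\Lambda$ be the larger of $\Lambda_0$ and the root $t$ of $\operatorname{tr}(I-tV^{-1})_+=R$, where $(\cdot)_+$ is the positive part. This trace decreases strictly from $n$ until it vanishes. So the root is unique and depends continuously on $V$. Set

$$Y=V^{-1}(I-\Lambda V^{-1})_+.$$

Since $0\preceq Y\preceq I/\Lambda_0$, the continuous map $w\mapsto(v_i^TYv_i)_i$ sends the box into itself. Take a fixed point, which exists by Brouwer's theorem.

The two sums in (3.1) equal $I-P$ and $(I-\Lambda V^{-1})_+$, so both are at most $I$. Their traces give

$$\operatorname{tr}(I-P)=\sum_id_iw_i=\operatorname{tr}(I-\Lambda V^{-1})_+\le R, \tag{3.2}$$

with equality if $\Lambda>\Lambda_0$. Only eigenvalues of $V$ above $\Lambda$ contribute to $Y$, so $\operatorname{tr}Y\le R/\Lambda$.

By (3.2), at most $2R$ eigenvalues of $V$ exceed $2\Lambda$. The matrix $D^{1/2}HD^{1/2}$ has the same eigenvalues as $V$, and interlacing gives (a). Again by (3.2), at most $2R$ eigenvalues of $P$ are below $1/2$. If $Q$ projects onto their eigenvectors, then $I\preceq2P+Q$. This gives (b). □

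LEMMA 3.2 (Large eigenvalues). *In the setting of Lemma 3.1, suppose that $1\le r\le cR$. With probability at least $1-Ce^{-cR}$, either $|F|\le r$ or $\lambda^\downarrow_{r+1}(S_FH_F)\ge c\Lambda$.*

*Proof.* Every eigenvalue of $S_FH_F$ is at least $\Lambda_0$, so we may assume $\Lambda>\Lambda_0$. These eigenvalues are the squared nonzero singular values of $X_F=\sum_{i\in F}s_iv_i^T$.

Let $F'$ be an independent copy of $F$. The variables $\eta_i=\xi_i-\xi_i'$ are symmetric, lie in $[-1,1]$, and have variance $\vartheta=2q(1-q)$. With $a_i=P^{1/2}s_i$ and $b_i=Y^{1/2}v_i$, put

$$X=P^{1/2}(X_F-X_{F'})Y^{1/2}=\sum_i\eta_ia_ib_i^T.$$

Then $\mathbb E\|X\|_{\rm HS}^2=\vartheta R$. In the fourth moment only paired indices contribute, so

$$\mathbb E\operatorname{tr}(X^TX)^2\le\sum_{i,j}\Big[d_id_j(b_i^Tb_j)^2+w_iw_j(a_i^Ta_j)^2+(a_i^Ta_j)^2(b_i^Tb_j)^2\Big]\le3R.$$

Indeed, the first two sums are the traces of the squares of the matrices in (3.1), and the third is at most the first.

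Let $N(X)$ be the Euclidean norm of the $2r$ largest singular values of $X$. It is a matrix norm, and $N(X)^4\le2r\operatorname{tr}(X^TX)^2$. Hence $\mathbb EN(X)\le(6rR)^{1/4}$.

For every matrix $Z$, (3.1) gives

$$\sum_i(a_i^TZb_i)^2\le\sum_id_i\|Zb_i\|^2\le\|Z\|_{\rm HS}^2.$$

By duality, $\eta\mapsto X$ is a contraction. Thus (2.1) applies to both $\|X\|_{\rm HS}$ and $N(X)$. If $R/r$ is large enough, we have

$$\mathbb E\|X\|_{\rm HS}\ge0.9\sqrt{\vartheta R},\qquad\mathbb EN(X)\le0.1\sqrt{\vartheta R}.$$

Call $F$ *bad* if $|F|>r$ and $\lambda_{r+1}^\downarrow(S_FH_F)<\vartheta\Lambda/100$. If $F$ and $F'$ are both bad, then $X_F-X_{F'}$ is within $0.2\sqrt{\vartheta\Lambda}$, in operator norm, of a matrix of rank at most $2r$. Since $P\preceq I$ and $\operatorname{tr}Y\le R/\Lambda$, the matrix $X$ is then within $0.2\sqrt{\vartheta R}$, in Frobenius norm, of a matrix of rank at most $2r$. Therefore

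$$\|X\|_{\rm HS}\le N(X)+0.2\sqrt{\vartheta R}.$$

One of the two norms must then deviate from its mean by at least $0.3\sqrt{\vartheta R}$. By (2.1), $\Pr(F\text{ is bad})^2\le Ce^{-cR}$. □

We turn to the small eigenvalues. A dense matrix can help on a low-curvature direction only if it amplifies that direction much more than its diagonal does. We show that such a direction has a short description. We then show that, on a random face, a low-curvature direction with a short description comes with many others that are not amplified. The description is obtained as in Zhang's covering argument [14]. The use of a union bound and of distances to subspaces follows ideas from random matrix theory [12].

LEMMA 3.3 (Small eigenvalues). *Let $H,S\succ0$, let $D$ be the diagonal of $S$, and let $K$ be an integer with $C\le K\le n$. With probability at least $1-e^{-cK}$, either $|F|<2K$ or*

$$\lambda^\uparrow_{\lceil qK/8\rceil}(S_FH_F)\le C\log(en/K)\,\lambda^\uparrow_{2K}(D_FH_F).$$

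*Proof.* Replace $S$ by $D^{-1/2}SD^{-1/2}$ and $H$ by $D^{1/2}HD^{1/2}$. Then $D=I$ and $\|s_i\|=1$. Put $\ell=\log(en/K)$ and $\varepsilon=q\sqrt{1-q}/20$. The eigenvalues of $S_FH_F$ are the minimax values on $\mathbb R^F$ of

$$x^THx\,/\,x^T(S_F)^{-1}x. \tag{3.3}$$

*Step 1: a likely event.* For $\zeta\in\mathbb Z^n$, let $y=\varepsilon S\zeta$ and $J=\{i:|y_i|\ge1/2\}$. Call $\zeta$ *short* if

$$|J|\ge K\qquad\text{and}\qquad|J|\ge C_1\ell\|\zeta\|_1,$$

where $C_1$ is chosen below. Define a positive definite quadratic form on $\mathbb R^J$ by

$$\mathcal M(z)=\min\{x^THx:\ x_J=z,\ \operatorname{supp}x\subseteq J\cup F\}.$$

Let $p=\lfloor q|J|/4\rfloor$. Let $\mathcal Z$ be spanned by eigenvectors for the $|J|-p$ smallest eigenvalues of $\mathcal M$, with ties broken by a fixed rule. Let $\nu$ be the largest of those eigenvalues. Then

$$\mathcal M(z)\ge\nu\operatorname{dist}(z,\mathcal Z)^2\ \text{ on }\mathbb R^J,\qquad\mathcal M(z)\le\nu\|z\|^2\ \text{ on }\mathcal Z. \tag{3.4}$$

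We claim that, with probability at least $1-e^{-cK}$, every short $\zeta$ satisfies

$$|F\cap J|\ge q|J|/2,\qquad\operatorname{dist}\big((\xi_iy_i)_{i\in J},\mathcal Z\big)\ge2\varepsilon\sqrt{|J|}. \tag{3.5}$$

Fix $\zeta$ and condition on $F\setminus J$, which determines $\mathcal Z$. The distance in (3.5) is at least $\psi/2$, where

$$\psi=\operatorname{dist}\big(\xi_J,\operatorname{diag}(y_J)^{-1}\mathcal Z\big).$$

This function is convex and 1-Lipschitz in $\xi_J$. For $K$ large, $\mathbb E\psi^2\ge q(1-q)p\ge80\varepsilon^2|J|$. By (2.1) and the binomial tail bound, (3.5) fails with probability at most $e^{-c_0|J|}$, where $c_0$ does not depend on $C_1$.

A short $\zeta$ has $|J|\ge K/2+C_1\ell\|\zeta\|_1/2$. With $\rho=(K/(en))^{c_0C_1/2}$, the total failure probability is therefore at most

$$e^{-c_0K/2}\sum_{\zeta\in\mathbb Z^n}\rho^{\|\zeta\|_1}=e^{-c_0K/2}\Big(\frac{1+\rho}{1-\rho}\Big)^n.$$

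Choose $C_1$, depending only on $q$, so that $\rho\le\min\{1/2,\,c_0K/(16n)\}$. The last expression is then at most $e^{-c_0K/2+4\rho n}\le e^{-c_0K/4}$, proving the claim.

From now on, fix $F$ in this event, with $|F|\ge2K$.

*Step 2: an amplified direction.* Let $\mu=\lambda_{2K}^\uparrow(H_F)$ and $C_2=64C_1/\varepsilon^2$. On some $2K$-dimensional subspace of $\mathbb R^F$ we have $x^THx\le\mu\|x\|^2$. Diagonalize the form $x^T(S_F)^{-1}x$ on this subspace.

If the form is at least $\|x\|^2/(C_2\ell)$ on a $K$-dimensional subspace, then (3.3) gives $\lambda_K^\uparrow(S_FH_F)\le C_2\ell\mu$, and we are done. Otherwise the reverse inequality holds on a $K$-dimensional subspace. Let $x$ be an extreme point of the intersection of that subspace with $[-1,1]^n$. At least $K$ entries of $x$ equal $\pm1$, and

$$x^THx\le\mu\|x\|^2,\qquad x^T(S_F)^{-1}x\le\|x\|^2/(C_2\ell). \tag{3.6}$$

*Step 3: a short description.* Let $z$ be the least-norm solution of $s_i^Tz=x_i$ for $i\in F$, so that $\|z\|^2=x^T(S_F)^{-1}x$. Let $h_j=2^{-j}$ for $0\le j\le j_*$, where $j_*$ is the first index with $nh_{j_*}^2\le K/2$. There are at most $3\ell$ such levels.

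Start from $z'=0$ and process the levels in order. At level $j$, while some $i\in F$ has $|s_i^T(z-z')|>\varepsilon h_j$, add $\pm\varepsilon h_js_i$ to $z'$, with the sign of $s_i^T(z-z')$. Each addition lowers $\|z-z'\|^2$ by at least $\varepsilon^2h_j^2$. If level $j$ makes $N_j$ additions, then $\sum_jN_jh_j^2\le\|z\|^2/\varepsilon^2$.

After level $j$ we have $z'=\varepsilon h_jS^{1/2}\zeta^j$, where $\zeta^j\in\mathbb Z^n$ and $\|\zeta^j\|_1\le\sum_{t\le j}2^{j-t}N_t$. Consequently,

$$|x_i/h_j-\varepsilon(S\zeta^j)_i|\le\varepsilon\quad(i\in F),\qquad\sum_jh_j^2\|\zeta^j\|_1\le\frac{2\|z\|^2}{\varepsilon^2}\le\frac{\|x\|^2}{32C_1\ell}. \tag{3.7}$$

Let $n_j=|\{i:|x_i|\ge h_j\}|$, so that $n_j\ge K$. Entries smaller than $h_{j_*}$ contribute at most $K/2\le\|x\|^2/2$ to $\|x\|^2$. Every other entry has a level with $|x_i|/2\le h_j\le|x_i|$. Hence $\sum_jh_j^2n_j\ge\|x\|^2/8$. It follows that some level satisfies both

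$$h_j^2n_j\ge\|x\|^2/(48\ell)\qquad\text{and}\qquad n_j\ge C_1\ell\|\zeta^j\|_1. \tag{3.8}$$

Indeed, the levels violating the first condition contribute at most $\|x\|^2/16$ to the sum. By (3.7), those violating the second contribute at most $\|x\|^2/32$.

Take $\zeta=\zeta^j$ for this level. By (3.7), its set $J$ contains every $i$ with $|x_i|\ge h_j$. Thus $|J|\ge n_j$ and $\zeta$ is short. Also, $x_J/h_j$ differs from $(\xi_iy_i)_{i\in J}$ by at most $\varepsilon$ in each entry. So (3.5) gives $\operatorname{dist}(x_J,\mathcal Z)\ge\varepsilon h_j\sqrt{|J|}$. By (3.4), (3.6), and (3.8),

$$\mu\|x\|^2\ge\mathcal M(x_J)\ge\nu\varepsilon^2h_j^2|J|\ge\nu\varepsilon^2\|x\|^2/(48\ell).$$

Therefore $\nu\le48\ell\mu/\varepsilon^2$.

*Step 4: many directions that are not amplified.* By (3.5), the space $\mathcal Z\cap\mathbb R^{F\cap J}$ has dimension at least $q|J|/4$. Since $\operatorname{tr}S_J=|J|$, at most $q|J|/8$ eigenvalues of $S_J$ exceed $8/q$. So this space has a subspace of dimension at least $qK/8$ on which $z^TS_Jz\le(8/q)\|z\|^2$.

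For $z$ in that subspace, let $\hat z$ be the minimizer defining $\mathcal M(z)$. The map $z\mapsto\hat z$ is linear and injective, and $\hat z\in\mathbb R^F$. Extend $z$ by zeros. Then (3.4) and the Cauchy–Schwarz inequality give

$$\hat z^TH\hat z\le\nu\|z\|^2,\qquad\hat z^T(S_F)^{-1}\hat z\ge\frac{(\hat z^Tz)^2}{z^TSz}\ge\frac q8\|z\|^2.$$

By (3.3), $\lambda^\uparrow_{\lceil qK/8\rceil}(S_FH_F)\le8\nu/q\le C\ell\mu$. □

The three lemmas yield the main result.

THEOREM 3.4 (Comparison). *For each $q\in(0,1)$ there is an integer $C$ with the following property. For all $n\times n$ matrices $H,S\succ0$ and all integers $1\le r\le n$, there is a diagonal $D\succ0$ such that a $q$-random $F$ satisfies*

$$\kappa_{Cr}(D;F)\le C\log(en/r)\,\kappa_r(S;F)$$

*with probability at least $1-e^{-r}$.*

*Proof.* Let $R$ be a large constant multiple of $r$, and let $K=\lceil24R/q\rceil$. If $|F|\le2K+2R$, then $\kappa_{2K+2R}(D;F)=1$ for every $D$. So we need only consider $n\ge|F|>2K+2R$.

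Take $D$, $S'$, and $\Lambda$ from Lemma 3.1. Apply Lemma 3.2 to $S$ and Lemma 3.3 to $S'$. If $R/r$ is large enough, both conclusions hold with probability at least $1-e^{-r}$.

Put $\mu=\lambda^\uparrow_{2K}(D_FH_F)$. Since $r+1+2R\le\lceil qK/8\rceil$, Lemma 3.1(b) and Lemma 3.3 give

$$\lambda^\uparrow_{r+1}(S_FH_F)\le2\lambda^\uparrow_{r+1+2R}(S'_FH_F)\le C\log(en/r)\,\mu.$$

By Lemmas 2.2 and 3.2, it follows that $\kappa_r(S;F)\ge c\Lambda/(\mu\log(en/r))$. On the other hand, by Lemma 3.1(a), all but at most $2K+2R$ eigenvalues of $D_FH_F$ lie in $[\mu,2\Lambda]$. Hence $\kappa_{2K+2R}(D;F)\le2\Lambda/\mu$. □

For L-BFGS with memory $M\le n/2$, take $r=2M$. On one event of probability at least $1-e^{-2M}$, every positive definite scaling $T^k$ that the method can form on $F$ then satisfies

$$\kappa(T^kH_F)\ge\frac{\kappa_{2CM}(D;F)}{C\log(en/(2M))}.$$

This holds whichever secant pairs are stored.

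## 4. Examples & Applications.

We first show that dense seeds do achieve the logarithmic gain. We then pass from condition numbers to iteration counts for least squares.

**4.1. A problem on which dense scaling helps.** In this example the low-curvature directions are supported on small blocks, while the high-curvature directions are spread out. A diagonal seed cannot amplify the first kind without amplifying the second.

THEOREM 4.1 (Sharpness). *For each $q\in(0,1)$ there is $c>0$ with the following property. Fix an integer $L\ge1$ and $\delta>0$. If $r\ge1$ and $n/r$ is large enough in terms of $q,L,\delta$, then there are $H,S\succ0$ such that, for every diagonal $D\succ0$, a $q$-random $F$ satisfies*

$$\kappa_{Lr}(D;F)\ge c\log(n/r)\,\kappa_r(S;F)$$

*with probability at least $1-\delta$.*

*Proof.* All limits below are as $n/r\to\infty$, uniformly in $r$ and $D$. Put

$$R=Lr,\qquad G=6(R+1),\qquad b=2\Big\lfloor\frac{\log(n/r)}{4\log(1/q)}\Big\rfloor,\qquad B=\Big\lfloor\frac n{bG}\Big\rfloor.$$

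Since $q^b\ge\sqrt{r/n}$, we have $Bq^b\to\infty$ and $b/B\to0$.

Form $G$ disjoint groups, each consisting of $B$ blocks of $b$ coordinates. Let $\Pi$ project onto the span of the block indicator vectors. For each group $\gamma$, let $a_\gamma$ be supported on that group, with entries $\pm(bB)^{-1/2}$ and equally many of each sign in every block. Define

$$S=I+(b-1)\Pi,\qquad H=S^{-1}+b\sum_\gamma a_\gamma a_\gamma^T.$$

Both matrices act as the identity on any leftover coordinates.

*The dense seed.* We have $H_F\succeq(S^{-1})_F\succeq(S_F)^{-1}$, so all eigenvalues of $S_FH_F$ are at least 1. The restriction $a$ of $a_\gamma$ to $F$ satisfies

$$a^TS_Fa\le1+\frac1B\sum_{j=1}^B\frac{Z_j^2}{b},$$

where $Z_j$ is the signed sum of the $\xi_i$ in the $j$th block of the group. The variables $Z_j^2/b$ are independent, lie in $[0,b]$, and have mean $q(1-q)\le1/4$. By Chebyshev's inequality, $\Pr(a^TS_Fa>2)\le b/B$. By Markov's inequality, with probability tending to one this happens for at most $r$ groups.

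Remove the rank-one terms of those groups from $H$. The groups are uncoupled, $S\preceq bI$, and $S^{-1}\preceq I$, so the resulting eigenvalues are at most $b+2b$. Thus all but at most $r$ eigenvalues of $S_FH_F$ lie in $[1,3b]$, and $\kappa_r(S;F)\le3b$.

*A diagonal seed.* Let $\bar d$ be a median of the block averages of the entries $d_i$ of $D$. At least $GB/2$ blocks have average at most $\bar d$. Since $Bq^b\to\infty$, with probability tending to one more than $R$ of them lie inside $F$. The indicator $x$ of such a block has $x^THx=1$ and $x^TD^{-1}x\ge b/\bar d$. These indicators are orthogonal in both forms, so

$$\lambda^\uparrow_{R+1}(D_FH_F)\le\bar d/b.$$

Likewise, at least $GB/2$ blocks have average at least $\bar d$. Hence at least $G/3=2(R+1)$ groups contain $B/4$ or more such blocks. In each such block, the fraction of $\sum d_i$ that falls in $F$ has mean $q$. It is therefore at least $q/2$ with probability at least $q/2$.

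By independence, any one of these groups has, with probability tending to one, at least $qB/16$ blocks where this occurs. The group then contributes to $D_FH_F$ an eigenvalue of at least

$$b\,a^TD_Fa\ge q^2b\bar d/32.$$

By Markov's inequality, with probability tending to one at least $R+1$ groups do so. Lemma 2.2 now gives $\kappa_R(D;F)\ge q^2b^2/32$, which is at least $(q^2b/96)\,\kappa_r(S;F)$. □

**4.2. Nonnegative least squares.** Let $A$ be an $m\times n$ matrix with independent standard Gaussian entries. Let $F$ be $q$-random and independent of $A$. We let $n\to\infty$ with $qn/m\to\varphi\in(0,1)$.

Consider any problem (1.1) with $H=A^TA$ that has a nondegenerate minimizer with free set $F$. For $m\ge n$, this includes NNLS with a planted nondegenerate solution of support $F$. In this subsection we also allow $m<n$, since $H_F\succ0$ with probability tending to one.

Let $P_F$ project onto the span of the columns of $A$ indexed by $F$. A local run has a *random start* if, given $A$ and $F$, the direction of $A(x^0-x^*)$ is uniform in that span. We take the updates to be performed on the non-binding variables, following [5, §2.2.2]. A local run is then ordinary BFGS or L-BFGS on $\mathbb R^F$ with seed $S_F$.

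THEOREM 4.2 (Iteration lower bound). *Fix $q,\varphi\in(0,1)$, an integer $k\ge0$, and $\delta>0$. Put*

$$\omega=\frac{(1-q)\varphi}{1-q\varphi}.$$

*Let the seed $S\succ0$ be any measurable function of $A$. With probability tending to one, uniformly in this function, every local run from a random start satisfies*

$$\frac{f(x^k)-f(x^*)}{f(x^0)-f(x^*)}\ge(1-q)(1-\omega)\,\omega^{2k}-\delta.$$

*The run may use BFGS or L-BFGS with any memory, and any step-sizes that do not increase $f$.*

The proof follows the polynomial method of query complexity [2], and reads off the approximation error from a noise-stability function [10]. The additional difficulty is that the algorithm chooses its coefficients after seeing $F$.

*Proof.* Each search direction is a linear combination of earlier steps and of the reduced gradients seen so far, multiplied by $S_F$. By induction,

$$x_F^k-x_F^*=p(S_FH_F)(x_F^0-x_F^*)$$

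for some polynomial $p$ of degree at most $k$ with $p(0)=1$. Let

$$G_F=A\operatorname{diag}(\xi)\,S\operatorname{diag}(\xi)A^T,$$

and let $z$ be the unit vector along $A(x^0-x^*)$. The error ratio equals $\|p(G_F)z\|^2=\int p^2\,d\nu$, where $\nu$ is the spectral measure of $G_F$ at $z$.

*Step 1: removing the dependence of $p$ on $F$.* Condition on $A$. Let $\mu_F$ give mass $1/(qn)$ to each positive eigenvalue of $G_F$, and let $\bar\mu=\mathbb E_F\mu_F$.

Changing one $\xi_i$ changes $G_F$ by a matrix of rank at most two. By the Efron–Stein inequality, $\operatorname{Var}\mu_F(\mathcal I)=O(1/n)$ for every interval $\mathcal I\subseteq(0,\infty)$. Given $F$ with $0<|F|\le m$, the variable $\nu(\mathcal I)$ has mean $qn\mu_F(\mathcal I)/|F|$ and variance $O(1/|F|)$. Thus $\nu(\mathcal I)-\bar\mu(\mathcal I)\to0$ in probability, uniformly in $\mathcal I$, in $S$, and in almost every $A$.

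Apply this to the open and closed half-lines at finitely many quantiles of $\bar\mu$. By monotonicity, $\sup_{\mathcal I}|\nu(\mathcal I)-\bar\mu(\mathcal I)|\to0$ in probability. Each superlevel set of $p^2$ is a union of at most $k+1$ intervals. For fixed $\Theta>0$ we therefore have, simultaneously for all $p$ of degree at most $k$,

$$\int p^2\,d\nu\ge\frac m{qn}\,\tau(p)-o(1),\qquad\tau(p)=\frac1m\,\mathbb E_F\operatorname{tr}\big[\min\{p^2,\Theta\}(G_F)\,P_F\big], \tag{4.1}$$

where $o(1)$ tends to zero in probability. It remains to bound $\tau(p)$ from below for polynomials that do not depend on $F$.

*Step 2: a finite grid of faces.* Fix a large integer $B$ and take $\Theta=B^B$. Split $[n]$ into $B$ nearly equal parts, and draw $B$ independent $q$-random sets. For $a\in[B]^B$, let $F_a$ agree on part $j$ with set number $a_j$. Each $F_a$ is $q$-random. Put $Q_a=I-P_{F_a}$.

Say that a function of $a$ has *low degree* if it is a sum of functions that each depend on at most $2k$ coordinates of $a$. Define

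$$\Delta=\min_\Psi\frac1{m\Theta}\sum_a\|Q_a-\Psi(a)\|_{\rm HS}^2,$$

where $\Psi$ ranges over matrix-valued functions of low degree. The quantity $\Delta$ involves neither $S$ nor $p$.

The entries of $p(G_F)$ have degree at most $2k$ in $\xi$, so $a\mapsto p(G_{F_a})$ has low degree. Split the positive eigenvalues of $G_{F_a}$ according to whether $p^2\le\Theta$. Since $p(0)=1$, this gives

$$p(G_{F_a})=Q_a+Y_a+Z_a,\qquad\|Y_a\|_{\rm HS}^2+\Theta\operatorname{rank}Z_a=\operatorname{tr}\big[\min\{p^2,\Theta\}(G_{F_a})P_{F_a}\big].$$

Let $W$ project onto the orthogonal complement of the ranges of all the $Z_a$. Then $\Psi(a)=Wp(G_{F_a})$ has low degree, and

$$\|Q_a-\Psi(a)\|_{\rm HS}^2=\|(I-W)Q_a\|_{\rm HS}^2+\|WY_a\|_{\rm HS}^2\le\sum_{a'}\operatorname{rank}Z_{a'}+\|Y_a\|_{\rm HS}^2.$$

Averaging over $a$ and over the random sets yields

$$\tau(p)\ge\mathbb E[\Delta\mid A]\qquad\text{for all such }p\text{ and all }S. \tag{4.2}$$

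*Step 3: evaluating $\Delta$.* Let $\Gamma_{aa'}=\operatorname{tr}(Q_aQ_{a'})/m$. Let $\mathcal E$ project onto the orthogonal complement of the scalar functions of low degree. Then $\Delta=\operatorname{tr}(\Gamma\mathcal E)/\Theta$.

Condition on the sets, which have size below $m$ with probability tending to one, and on the columns indexed by $F_a\cap F_{a'}$. Then $Q_a$ and $Q_{a'}$ are independent, uniformly distributed projections inside the orthogonal complement of those columns. Hence

$$\mathbb E\operatorname{tr}(Q_aQ_{a'})=\frac{(m-|F_a|)(m-|F_{a'}|)}{m-|F_a\cap F_{a'}|}.$$

Replacing one column of $A$ changes this trace by at most four, so its variance given the sets is $O(n)$. Let $\rho_{aa'}$ be the fraction of coordinates in which $a$ and $a'$ agree. We obtain, in probability,

$$\Gamma_{aa'}\to\frac{(1-\varphi)^2}{1-\varphi(q+(1-q)\rho_{aa'})}=(1-\varphi)(1-\omega)\sum_{j\ge0}\omega^j\rho_{aa'}^j.$$

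The matrix $(\rho_{aa'}^j)$ is the average, over $(i_1,\dots,i_j)\in[B]^j$, of the positive semidefinite matrices with entries $\prod_t\mathbf 1[a_{i_t}=a'_{i_t}]$. For distinct indices, such a matrix is a tensor product of $j$ identity matrices and $B-j$ all-ones matrices.

Consider the functions of those $j$ coordinates that have mean zero in each of them. The trace of the tensor product on this space is $(B-1)^jB^{B-j}$. For $j>2k$, the space lies in the range of $\mathcal E$. Thus $\Delta$ converges in probability to a constant that is at least

$$(1-\varphi)(1-\omega)\sum_{2k<j\le B}\omega^j\Big(1-\frac1B\Big)^j\prod_{i<j}\Big(1-\frac iB\Big).$$

Since $0\le\Delta\le1$, the conditional expectation in (4.2) has the same limit. As $B\to\infty$, the displayed expression tends to $(1-\varphi)\omega^{2k+1}$. Choose $B$ large and combine (4.1) with (4.2). The result follows because

$$(1-\varphi)\,\omega/\varphi=(1-q)(1-\omega).\qquad\square$$

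For comparison, BFGS with $S=I$ and exact line search generates the conjugate gradient iterates on the face [9, Theorem 6.4]. By [1], $\kappa(H_F)\to((1+\sqrt\varphi)/(1-\sqrt\varphi))^2$. The Chebyshev bound for conjugate gradients then gives an error ratio of at most $4\varphi^k+o(1)$; precise asymptotics for the unpreconditioned iteration are in [11].

The weighted arithmetic-geometric mean inequality gives $(1-q)\varphi^{-q/(1-q)}+q\varphi\ge1$, which is equivalent to $\omega\ge\varphi^{1/(1-q)}$. Now let $n\to\infty$ first, and then let the target relative error tend to zero. Any seed covered by Theorem 4.2 reduces the iteration count by a factor of at most

$$\frac{2\log\omega}{\log\varphi}\le\frac2{1-q}.$$

When half of the variables are free, this factor is at most four, however ill-conditioned the face is.

## 5. Discussion and Future work.

For quadratics with a random free set, we have determined the order of the largest gain in corrected condition number that a dense seed can offer over a diagonal seed with proportionally more correction rank. It is $\log(en/r)$, independently of the conditioning of $H$. For local runs on large Gaussian least-squares problems, the gain in iterations is at most a constant depending on $q$.

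These results have three limitations. First, the free set is random and independent of the seed. Structured active sets can benefit greatly from dense scaling, as the experiments in [6] show. Second, Theorem 3.4 compares condition numbers. It does not compare trajectories, and it does not say that L-BFGS finds the best correction. Third, Theorem 4.2 is local and keeps $k$ fixed as $n$ grows, and we do not claim that its constant is optimal.

The diagonal in Lemma 3.1 comes from a fixed-point theorem, and an efficient way to compute it would be useful. We also do not know whether the logarithm disappears when the diagonal may depend on the face.
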